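# The Price of Smoothing: Memory and Regret in Adversarial MDPs with Revealed Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition model of an adversarial Markov Decision Process (MDP) is revealed after each episode, a learner can aggregate the past models into a single *smoothed MDP*. Over $T$ episodes, this adds $C+\sqrt{TD}$ to the usual $\sqrt T$ regret, where $C$ is the error of the smoothed models and $D$ is their variability. We ask how this price falls when the learner has room for $m$ models, and we show that it falls by exactly $\sqrt m$. Our algorithm, *Chained Smoothing*, has regret

$$\widetilde{\mathcal O}\Big(\sqrt T+\frac{C+\sqrt{TD}}{\sqrt m}\Big),$$

up to factors polynomial in the size of the MDP. The bound holds for the best smoothing in hindsight, without knowledge of $C$ or $D$, under full or bandit feedback on the losses. A matching lower bound applies to every way of using the memory and needs no computational assumption. For MDPs with boundedly many actions and states per layer, the two bounds also agree in their dependence on the episode length.

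## 1 Introduction

In an adversarial MDP, an agent faces a different environment in every episode and competes with the best fixed policy (Even-Dar et al., 2009). If only the losses change, $\widetilde{\mathcal O}(\sqrt T)$ regret is achieved by a learner that stores one occupancy measure (Zimin & Neu, 2013). If the transitions also change and are revealed after each episode, the same rate remains possible (Abbasi-Yadkori et al., 2013). The learner, however, now keeps a weight for every policy, or else the history from which these weights are computed.

The paper *No-regret Learning with Revealed Transitions in Adversarial Markov Decision Processes*, cited below as [RT], goes to the opposite extreme. A smoothing function compresses the past transitions into one model $\overline P_t=f_t(P_1,\dots,P_t)$, and Smoothed Online Mirror Descent (SOMD) learns in that model. Up to logarithms and the size of the MDP, the regret is

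$$\sqrt T+\overline C^{\mathsf P}_f+\sqrt{T\,\overline D^{\mathsf P}_f},$$

where $\overline C^{\mathsf P}_f$ is the smoothed transition error and $\overline D^{\mathsf P}_f$ is the smoothed transition variability. The extra terms are motivated there by computational hardness. But smoothing also discards information, and this raises two questions that do not concern running time. *Must every learner that keeps one model's worth of history pay these terms? How fast do they shrink when it may keep $m$ models?*

The obvious interpolation does not give the answer. Suppose that $K$ episodes deviate from a nominal model. Exponential weights, restarted whenever $m$ distinct models have been stored, guarantees $\sqrt T+\sqrt{TK/m}$. This is no better than the $\sqrt T+K$ of SOMD until $m$ exceeds $T/K$, and it reaches $\sqrt T$ only when all $K$ deviations are stored. We show that the correct rate is $\sqrt T+K/\sqrt m$. The same law holds for continuously moving transitions, where no model ever repeats.

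**Original Contributions.**

- In Section 3, we define the *smoothing index* $\Lambda$, the smallest value of $C+\sqrt{TD}$ over all smoothings. We construct a chain of increasingly fast smoothed MDPs that adapts to it.
- In Section 4, we prove regret $\widetilde{\mathcal O}(\sqrt T+\Lambda/\sqrt m)$ under full feedback. Each link of the chain has its own learner, which forgets at its own pace. An agreement step combines these learners into one.
- In Section 5, we obtain the same rate under bandit feedback on the losses.
- In Section 6, we prove that both $C/\sqrt m$ and $\sqrt{TD/m}$ are unavoidable, by reduction from the recent optimal memory bound for noisy parity. Thus about $\Lambda^2/T$ stored models are necessary and sufficient for $\sqrt T$ regret.

## 2 Problem Formulation

**Setting.** The states form layers $\mathcal X_0,\dots,\mathcal X_L$ of size at most $X$, the first and last being singletons. There are $A\ge2$ actions and $T\ge2$ episodes. A transition model leads from each layer to the next. We write $\iota=\log(LXAT)$, and $\widetilde{\mathcal O}$ hides powers of $\iota$. The set $\Pi$ of deterministic Markov policies satisfies $\log|\Pi|\le H:=LX\log A$.

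**Interaction Protocol.** An oblivious adversary fixes models $P_t$ and losses $\ell_t$ with values in $[0,1]$. In episode $t$, the learner draws and executes a policy $\pi_t$, and then observes $P_t$. Under *full feedback* it also observes $\ell_t$. Under *bandit feedback* it observes only the losses on its trajectory.

**Memory.** A learner *uses $M$ bits* if all that it carries from one episode to the next is a state in $\{0,1\}^M$. It knows $t$ and $T$, and its computation within an episode is unrestricted and may be randomized. Our algorithms play policies in $\Pi$. Our lower bounds also cover history-dependent policies.

**Occupancy Measures.** Let $q^{P,\pi}(x,a)$ be the probability that $\pi$ visits $(x,a)$ under $P$. We compare models in the metric

$$\rho(P,P')=\min\Big\{1,\ \sum_{k<L}\ \max_{(x,a)\in\mathcal X_k\times\mathcal A}\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1\Big\}.$$

For every policy $\pi$, pair $(x,a)$ and loss function $\ell$, we have (Appendix A)

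$$|q^{P,\pi}(x,a)-q^{P',\pi}(x,a)|\le\rho(P,P'),\qquad |\langle q^{P,\pi}-q^{P',\pi},\ell\rangle|\le L\rho(P,P').\tag{1}$$

At a cost of $\mathcal O(L)$ regret, we may assume that all transition probabilities are multiples of $1/(LXT^2)$ (Appendix A). A model then takes $\mathcal O(LX^2A\iota)$ bits.

**Learning Objectives.** The regret is

$$\mathcal R_T=\max_{\pi^\circ\in\Pi}\ \mathbb E\sum_{t=1}^T\langle q^{P_t,\pi_t}-q^{P_t,\pi^\circ},\ell_t\rangle.$$

The total loss is affine in the action distribution at each state, so stochastic Markov comparators are no stronger.

## 3 Smoothing Index and Chains of Smoothed MDPs

**Smoothing Index.** For any sequence of models $\overline P=(\overline P_1,\dots,\overline P_T)$, let

$$C(\overline P)=\sum_{t=1}^T\rho(P_t,\overline P_t),\qquad D(\overline P)=\sum_{t=2}^T\rho(\overline P_t,\overline P_{t-1}).$$

The smoothing index is

$$\Lambda=\min_{\overline P}\Big\{C(\overline P)+\sqrt{T\,D(\overline P)}\Big\}.$$

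The minimum includes sequences that depend on the future. For every smoothing function $f$ of [RT], we have $\Lambda\le\overline C^{\mathsf P}_f+\sqrt{LT\,\overline D^{\mathsf P}_f}$. The factor $L$ appears because $\overline D^{\mathsf P}_f$ takes a maximum over layers where $\rho$ takes a sum. Constant sequences give $\Lambda\le\min\{T,C^{\mathsf P}\}$, where $C^{\mathsf P}$ is the corruption measure of Jin et al. (2023).

**Example 3.1.** If all but $K$ of the models coincide, then $\Lambda\le K$. If the model changes $K$ times, then $\Lambda\le\sqrt{TK}$. If it moves by at most $v$ per episode, then $\Lambda\le T\sqrt v$.

**Chain of Smoothed MDPs.** The learner works in phases. A phase has a depth $J$, and we write $\kappa=2^{-J}$, so that $\kappa T$ is a guess of $\Lambda$. The first phase has $J=\lfloor\frac12\log_2T\rfloor$, and each new phase lowers $J$ by one. In particular, $\kappa^2T\ge1$ always.

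A phase maintains smoothed models $\overline P^0_t,\dots,\overline P^J_t$, all initialized to a fixed model. After episode $t$, with independent coins,

$$\overline P^j_{t+1}=\begin{cases}P_t&\text{with probability }\alpha_j=2^j\kappa^2,\\ \overline P^j_t&\text{otherwise.}\end{cases}\tag{2}$$

We call the first case a *refresh*. The phase ends after the first episode at which its running sum

$$Z=\sum_t\sum_{j=0}^J2^j\rho(\overline P^j_t,P_t)$$

exceeds $16(J+1)T$. This never happens when $J=0$.

We complete the chain with $\overline P^{J+1}_t:=P_t$, the only member not known before episode $t$. We abbreviate

$$q^{j,\pi}_t=q^{\overline P^j_t,\pi},\qquad \rho^j_t=\rho(\overline P^j_t,\overline P^{j+1}_t),\qquad B=27(J+1)T.$$

**Lemma 3.1** (Accuracy of the chain). *In every phase, $\sum_t\rho^j_t\le2^{-j}B$ for $0\le j\le J$. Moreover, the sum of $\kappa T$ over all phases that are started has expectation at most $6\max\{\Lambda,\sqrt T\}$.*

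The proof is in Appendix A. Each step along the chain doubles the number of refreshes and halves the bound on the error. Their product is of order $(\kappa T)^2$ at every link, up to logarithms.

## 4 Chained Smoothing under Full Feedback on Losses

**Algorithm Design.** The loss of a policy telescopes along the chain:

$$\langle q^{P_t,\pi},\ell_t\rangle=\sum_{j=0}^{J+1}g^j_t(\pi),\qquad g^0_t(\pi)=\langle q^{0,\pi}_t,\ell_t\rangle,\qquad g^j_t(\pi)=\langle q^{j,\pi}_t-q^{j-1,\pi}_t,\ell_t\rangle\quad(j\ge1).\tag{3}$$

We give term $j$ to its own exponential-weights learner, called *level $j$*. Low levels see large losses but few models, so they can remember for a long time. High levels forget often, but their losses are small. The top level sees a new model in every episode, so it keeps only a random sample.

To reuse the algorithm in Section 5, we describe it for a feature map $\phi(Q,\pi)\in[0,1]^I$, where $Q$ is a model. Level $j$ stores a list of at most $m$ *records* $(Q,\theta)$ with $\theta\in\mathbb R^I$. The list represents the distribution

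$$p^j(\pi)\propto\exp\Big(-\eta_j\sum_{(Q,\theta)}\langle\phi(Q,\pi),\theta\rangle\Big),\qquad\pi\in\Pi.$$

To *add* the function $\langle\phi(Q,\cdot),\theta\rangle$ to a level, we add $\theta$ to the record of $Q$, creating the record if necessary.

The levels hold different distributions, so their expected losses need not telescope. It suffices, however, that levels $j$ and $j+1$ agree on the expected features of the one model $\overline P^j_t$ that they share. We encourage this by transferring losses between neighbours. For $\lambda^0,\dots,\lambda^J\in[-R,R]^I$, define

$$h^j_\lambda(\pi)=\langle\phi(\overline P^{j-1}_t,\pi),\lambda^{j-1}\rangle-\langle\phi(\overline P^j_t,\pi),\lambda^j\rangle,\qquad \Phi_t(\lambda)=\sum_{j=0}^{J+1}\frac1{\eta_j}\log\mathbb E_{\pi\sim p^j}\,e^{-\eta_jh^j_\lambda(\pi)}.$$

Terms involving $\lambda^{-1}$ or $\lambda^{J+1}$ are omitted. The transfers $h^j_\lambda$ sum to zero for every policy, and they do not depend on $P_t$.

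> **Algorithm 1: Chained Smoothing (one phase)**
>
> **Input:** depth $J$, list size $m$, features $\phi$, radius $R$, rates $\eta_0,\dots,\eta_{J+1}$.
>
> **Initialize:** all lists are empty.
>
> For each episode $t$ of the phase:
>
> 1. Find a minimizer $\lambda_t$ of $\Phi_t$ and add $h^j_{\lambda_t}$ to each level $j$. Call the resulting distributions $\tilde p^j_t$.
> 2. Execute $\pi_t\sim\tilde p^{J+1}_t$, and observe $P_t$ and the loss feedback.
> 3. Compute $g^0_t,\dots,g^{J+1}_t$ and a probability $\nu_t$. Draw $b_t\sim\mathrm{Bernoulli}(\nu_t)$.
> 4. Set $\hat g^j_t=g^j_t$ for $j\le J$ and $\hat g^{J+1}_t=b_tg^{J+1}_t/\nu_t$. Add $\hat g^j_t$ to level $j$, skipping level $J+1$ if $b_t=0$.
> 5. Round all coefficients to multiples of $1/(T|I|)$. Empty every list with more than $m$ records.
> 6. Update the smoothed models by (2), and update $Z$.

Under full feedback, we take $\phi(Q,\pi)=q^{Q,\pi}$, $R=1$, the losses (3), and $\nu_t=\max\{\kappa,\rho^J_t\}$. The rates are

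$$\eta_j=\sqrt{2^jH\,(1+2^{j+1}\kappa^2U/m)\big/V},\tag{4}$$

with $U=2B$ and $V=2L^2B$.

**Regret Analysis.**

**Theorem 4.1** (Regret under full feedback). *For every $m\ge2$, Chained Smoothing uses $\mathcal O(mLX^2A\iota^2)$ bits and satisfies*

$$\mathcal R_T\le\widetilde{\mathcal O}\Big(L^{3/2}\sqrt X\,\Big(\sqrt T+\frac{\Lambda}{\sqrt m}\Big)\Big).$$

The proof is in Appendix B. Its main step does not depend on the type of feedback. Define the remaining disagreement $e_t=(e^0_t,\dots,e^J_t)$ and the mix losses by

$$e^j_t=\mathbb E_{\tilde p^j_t}\phi(\overline P^j_t,\cdot)-\mathbb E_{\tilde p^{j+1}_t}\phi(\overline P^j_t,\cdot),\qquad \mathrm{mix}^j_t=-\frac1{\eta_j}\log\mathbb E_{\tilde p^j_t}\,e^{-\eta_j\hat g^j_t}.$$

For a comparator $\pi^\circ\in\Pi$, let

$$\Gamma_t=R\|e_t\|_1+\sum_{j=0}^{J+1}\big(\mathrm{mix}^j_t-\hat g^j_t(\pi^\circ)\big).$$

In statements about a phase, sums over $t$ range over that phase, and expectations are conditional on the history at its start.

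**Lemma 4.2** (Regret of the chain). *Suppose that each $g^j_t$ is a linear combination of coordinates of $\phi(\overline P^j_t,\cdot)$ and, if $j\ge1$, of $\phi(\overline P^{j-1}_t,\cdot)$. Suppose also that $U\ge2T$ and $\mathbb E\sum_tb_t\le\kappa U$. Then, with the rates (4),*

$$\mathbb E\sum_t\Gamma_t+\sum_{j=0}^{J+1}\eta_j2^{-j}V\le7\sqrt{HV}+(J+2)\Big(3\kappa\sqrt{HUV/m}+4\Big).$$

The right side does not involve $R$. Any disagreement left after line 1 is paid for by a decrease in the joint potential of the levels. Consequently, when a level forgets, we pay to restart that level alone.

## 5 Chained Smoothing under Bandit Feedback on Losses

**Algorithm Design.** Once $P_t$ is revealed, the learner can compute its visit probabilities and an importance-weighted estimator:

$$\mu_t=\mathbb E_{\pi\sim\tilde p^{J+1}_t}\,q^{P_t,\pi},\qquad \hat\ell_t(x,a)=\frac{\ell_t(x,a)\mathbb 1_t(x,a)}{\mu_t(x,a)+\gamma},\qquad\gamma=\frac1{XAT}.$$

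Here $\mathbb 1_t(x,a)$ indicates a visit to $(x,a)$. Substituting $\hat\ell_t$ into (3) does not control the variance, because a pair may be likely under a smoothed model and almost unreachable under $P_t$. We therefore lower each smoothed occupancy by a margin, so that the chain increases towards the true occupancy.

For $0\le j\le J$, let $\delta^j_t$ be the smallest integer power of two that is at least $\max\{\kappa,\rho^j_t,\dots,\rho^J_t\}$. Set $r^j_t=(J+1-j)\delta^j_t$ and $r^{J+1}_t=0$. Define, coordinatewise,

$$\Delta^j_t(\pi)=\big(q^{j,\pi}_t-r^j_t\big)_+-\big(q^{j-1,\pi}_t-r^{j-1}_t\big)_+,\qquad g^j_t(\pi)=\langle\Delta^j_t(\pi),\hat\ell_t\rangle,\tag{5}$$

where the second term of $\Delta^0_t$ is omitted. Let $w^0_t=1$ and $w^j_t=2r^{j-1}_t$ for $j\ge1$. We will show that $0\le\Delta^j_t\le w^j_t$.

The margins depend on $P_t$, so the levels must agree in advance on every margin that can occur. Accordingly, we use the features

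$$\phi(Q,\pi)_{x,a,r}=\big(q^{Q,\pi}(x,a)-r\big)_+,\qquad r\in\{i2^{-i'}:0\le i\le J+1,\ 0\le i'\le J\}.$$

The top level samples with probability

$$\nu_t=\min\{1,w^{J+1}_tY_t\},\qquad Y_t=\frac1L\sum_{x,a}\frac{\mathbb 1_t(x,a)}{\mu_t(x,a)+\gamma}.$$

Finally, let $B'=24(J+1)B$. We use the rates (4) with $U=XAB'$ and $V=L^2XAB'$, and the radius $R=1+(J+1)L\gamma^{-1}\sum_j\eta_j$.

**Regret Analysis.**

**Theorem 5.1** (Regret under bandit feedback). *For every $m\ge2$, Chained Smoothing with these choices uses $\mathcal O(mLX^2A\iota^4)$ bits and satisfies*

$$\mathcal R_T\le\widetilde{\mathcal O}\Big(L^{3/2}\sqrt X\,\Big(\sqrt{XAT}+\frac{XA\,\Lambda}{\sqrt m}\Big)\Big).$$

The proof is in Appendix C.

## 6 Lower Bounds for Bounded-Memory Learners

A learner need not spend its memory on transition models. The next theorem shows that no other summary does better. It treats the two components of $\Lambda$ separately.

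**Theorem 6.1** (Lower bounds). *There are constants $c>0$ and $L_0$ with the following property. Let $X,A\ge2$, $L\ge L_0$, $M\ge1$ and $1\le K\le T\le2^{cL}$, and put*

$$\xi=\min\Big\{1,\ \frac L{\sqrt M}+\sqrt{\frac LK}\Big\}.$$

*For every learner that uses $M$ bits, even under full feedback:*

*(a) there is a sequence that differs from a fixed model in fewer than $K$ episodes and forces $\mathcal R_T\ge c\,\xi LK$;*

*(b) there is a sequence whose model changes fewer than $K$ times and that forces $\mathcal R_T\ge c\,\xi L\sqrt{TK}$.*

The proof is in Appendix D. When $M\le L^2$ we have $\xi=1$, although a model in these instances takes only $\mathcal O(L)$ bits. Hence, up to logarithms and powers of $L$, both adversarial terms of [RT] are necessary for any learner that keeps only a few models, however long it computes.

**Corollary 6.2** (Minimax regret). *Fix constants $X,A\ge2$. Let $L\ge L_0$, $T\le2^{cL}$, $\sqrt{LT}\le\Lambda\le T$ and $M\ge\max\{L^2,c'L\iota^4\}$, where $c'$ is a sufficiently large constant. Under either type of feedback, the minimax regret of $M$-bit learners over sequences of smoothing index at most $\Lambda$ is*

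$$\widetilde\Theta\Big(L^{3/2}\sqrt T+\frac{L^2\Lambda}{\sqrt M}\Big).$$

The two terms meet at $M\approx L\Lambda^2/T$, which is room for about $\Lambda^2/T$ models. For $T^{3/4}$ corrupted episodes, this is $\sqrt T$ models. For arbitrary transitions, it is essentially the whole history. Some exponential bound on $T$ is necessary, since a learner with exponentially many bits can keep one weight per policy forever.

## 7 Related Works

**Adversarial Transitions.** The closest work is [RT], from which we take the setting and the two measures of a smoothing. Jin et al. (2023) obtain $\widetilde{\mathcal O}(\sqrt T+C^{\mathsf P})$ without revealed transitions. Abbasi-Yadkori et al. (2013) and Liu et al. (2022) obtain $\sqrt T$ regret by weighting all policies, and prove computational hardness. Schlisselberg et al. (2026) settle the rates for fully adversarial transitions under several types of feedback, including bandit losses with observed transitions. To our knowledge, the dependence of these rates on memory has not been studied.

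**Learning with Bounded Memory.** For $N$ arbitrary experts, the optimal regret with $M$ bits is $\widetilde\Theta(\sqrt{NT/M})$ (Srinivas et al., 2022; Peng & Rubinstein, 2023). With one expert per policy, this is vacuous unless $T$ or $M$ is exponential. Following Raz (2016), Garg et al. (2021) proved that learning an $n$-bit parity from labels of bias $\epsilon$ needs $\Omega(n^2/\epsilon)$ bits or exponentially many samples. Their conjectured bound $\Omega(n^2/\epsilon^2)$ was recently proved in [P1] and [P2], and we use it as a black box. The encoding of parity in transitions is due to Abbasi-Yadkori et al. (2013). These ingredients and periodic restarts already yield the endpoint $\Lambda=T$ of Corollary 6.2. Our contribution is the range below it.

**Techniques.** Rule (2) is the coin-flip rule for page migration (Westbrook, 1994). Running exponential weights at several scales is the idea of algorithmic chaining (Gaillard & Gerchinovitz, 2015). There the scales refine the comparator class, whereas here they refine the environment. Line 1 of Algorithm 1 is a dual decomposition of a relaxed Bregman projection. The monotone chain (5) borrows from bracketing in empirical process theory. Our estimator combines Exp4 (Auer et al., 2002) with implicit exploration (Neu, 2015).

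## 8 Discussion and Conclusions

The error and variability of a smoothed MDP measure the cost of forgetting. A learner with room for one model must pay them in full, and room for $m$ models divides them by $\sqrt m$. This gain requires neither a choice of smoothing function nor full feedback on the losses.

Two limitations remain. First, Chained Smoothing sums over all policies and, unlike SOMD, does not run in polynomial time. The known hardness results make this expected at $\Lambda=T$. Second, our upper and lower bounds differ by polynomial factors in $X$ and $A$, and we leave the exact dependence on these parameters open.

## References

- [RT] No-regret learning with revealed transitions in adversarial Markov decision processes.
- [P1] A. A. Sherstov et al. An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
- [P2] Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.
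- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
- P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
- S. Garg, P. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. RANDOM, 2021.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.
- Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. ICML, 2022.
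- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
- O. Schlisselberg, T. Lancewicki, Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
- V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC, 2022.
- J. Westbrook. Randomized algorithms for multiprocessor page migration. SIAM J. Comput., 1994.
- A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

## A Analysis of the Chain of Smoothed MDPs

*Proof of (1).* Restricted to one layer, both occupancy measures are probability distributions. Their $\ell_1$ distance is zero in layer $0$ and never exceeds $2$. From layer $k$ to layer $k+1$, it grows by at most $\max_{(x,a)\in\mathcal X_k\times\mathcal A}\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1$. It is therefore at most $2\rho(P,P')$, so the expectations of a $[0,1]$-valued function on the layer differ by at most $\rho(P,P')$. ∎

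*Finite precision.* The learner rounds each revealed $P_t$ to a model $P'_t$ with entries in $(LXT^2)^{-1}\mathbb Z$, moving each entry by at most one unit. Then $\rho(P_t,P'_t)\le T^{-2}$. Its runs in the original and rounded environments can be coupled so that all trajectories coincide with probability at least $1-1/T$. Total losses lie in $[0,LT]$, so the regret changes by at most $2L$. The index changes by at most $1$.

*Proof of Lemma 3.1.* One episode increases $Z$ by less than $2^{J+1}\le2T$. Hence $Z\le18(J+1)T$ throughout the phase, and

$$\sum_t\rho(\overline P^j_t,P_t)\le18(J+1)2^{-j}T.$$

This also holds trivially for $j=J+1$. The triangle inequality gives the first claim.

For the second claim, let $\overline P$ attain $\Lambda$. Write $c_t=\rho(P_t,\overline P_t)$ and $d_t=\rho(\overline P_t,\overline P_{t-1})$, with sums $C$ and $D$. Consider a phase with $\kappa T\ge\Lambda$, so that $C\le\kappa T$ and $D+1\le2\kappa^2T$. Condition on its start $t_0$, and continue process (2) until episode $T$, ignoring the stopping rule.

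Fix $j$, and let $\tau<t$ be the last refresh of model $j$ before episode $t$. With probability $(1-\alpha_j)^{t-t_0}$ there is none, and we bound the distance by $1$. These probabilities sum to at most $1/\alpha_j$. Otherwise,

$$\rho(\overline P^j_t,P_t)\le c_t+c_\tau+\sum_{\tau<v\le t}d_v.$$

For a fixed $v\ge t_0$, the probabilities $\mathbb P(\tau=v)=\alpha_j(1-\alpha_j)^{t-1-v}$ sum over $t>v$ to at most $1$. The probabilities $\mathbb P(\tau<v)\le(1-\alpha_j)^{t-v}$ sum over $t\ge v$ to at most $1/\alpha_j$. Therefore

$$\mathbb E\sum_{t\ge t_0}\rho(\overline P^j_t,P_t)\le2C+\frac{D+1}{\alpha_j}\le4\cdot2^{-j}T.$$

Thus $\mathbb EZ\le4(J+1)T$. By Markov's inequality, another phase is started with probability at most $1/4$.

Let $\kappa^*$ be the smallest scheduled value with $\kappa^*T\ge\Lambda$. It exists because $\Lambda\le T$, and it satisfies $\kappa^*T\le2\max\{\Lambda,\sqrt T\}$. The earlier values of $\kappa$ sum to at most $\kappa^*$. The remaining ones have expected sum at most $\sum_{i\ge0}2^i4^{-i}\kappa^*=2\kappa^*$. ∎

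## B Analysis with Full Feedback

Fix $\pi^\circ\in\Pi$ and a phase. Let $\mathbb E_t$ denote expectation conditional on everything before $\pi_t$ is drawn. With $\mu_t$ as in Section 5, the conditional expected regret of episode $t$ is

$$\mathrm{reg}_t=\langle\mu_t-q^{P_t,\pi^\circ},\ell_t\rangle.$$

Whether $t$ belongs to the phase is determined before episode $t$.

### B.1 Main Result

*Proof of Theorem 4.1.* Regrouping (3) by model gives

$$\sum_{j=0}^{J+1}\mathbb E_{\tilde p^j_t}g^j_t=\langle\mu_t,\ell_t\rangle+\sum_{j=0}^J\langle e^j_t,\ell_t\rangle\ge\langle\mu_t,\ell_t\rangle-\|e_t\|_1.$$

We have $\mathbb E_t\hat g^j_t=g^j_t$. Hoeffding's lemma gives $\mathbb E_{\tilde p^j_t}\hat g^j_t\le\mathrm{mix}^j_t+\frac{\eta_j}2\|\hat g^j_t\|_\infty^2$. Since $R=1$, it follows that

$$\mathrm{reg}_t\le\mathbb E_t\Big[\Gamma_t+\sum_j\frac{\eta_j}2\|\hat g^j_t\|_\infty^2\Big].$$

By (1) and $\rho\le1$, the squared norm is at most $L^2$ for $j=0$, at most $L^2\rho^{j-1}_t$ for $1\le j\le J$, and at most $L^2b_t$ for $j=J+1$. Lemma 3.1 gives

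$$\mathbb E\sum_tb_t\le\kappa T+\kappa B\le\kappa U,\qquad \mathbb E\sum_t\|\hat g^j_t\|_\infty^2\le4L^22^{-j}B=2\cdot2^{-j}V\quad\text{for all }j.$$

The expected regret of the phase is thus at most the left side of Lemma 4.2, and so it is

$$\widetilde{\mathcal O}\big(L\sqrt H\,(\sqrt T+\kappa T/\sqrt m)\big).$$

There are $\mathcal O(\log T)$ phases. Summing over them with Lemma 3.1 proves the regret bound.

Between episodes, the learner stores $J$, $Z$, the $J+1$ smoothed models, and at most $(J+2)m$ records. Since $\nu_t\ge\kappa\ge T^{-1/2}$, every stored number has magnitude and inverse precision polynomial in $LXAT$. Each therefore takes $\mathcal O(\iota)$ bits. With $|I|\le LXA$, this gives the memory bound. ∎

### B.2 Auxiliary Lemma

*Proof of Lemma 4.2.* Consider the potential

$$\Psi=\sum_{j=0}^{J+1}\frac1{\eta_j}\log\frac1{p^j(\pi^\circ)}.$$

Each summand is nonnegative, and it is at most $H/\eta_j$ when list $j$ is empty. Adding a function $g$ to level $j$ changes $\Psi$ by

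$$g(\pi^\circ)+\frac1{\eta_j}\log\mathbb E_{p^j}e^{-\eta_jg}.\tag{6}$$

*Agreement.* The transfers sum to zero, so line 1 changes $\Psi$ by $\Phi_t(\lambda_t)$. The function $\Phi_t$ is convex, $\Phi_t(0)=0$, and differentiation gives $\nabla\Phi_t(\lambda_t)=e_t$. First-order optimality over the box gives

$$\langle e_t,\lambda_t\rangle=\min_\lambda\langle e_t,\lambda\rangle=-R\|e_t\|_1.$$

By convexity, $\Phi_t(\lambda_t)\le\Phi_t(0)+\langle e_t,\lambda_t\rangle=-R\|e_t\|_1$.

*Update.* By (6), line 4 changes $\Psi$ by $\sum_j(\hat g^j_t(\pi^\circ)-\mathrm{mix}^j_t)$. Together, lines 1 and 4 decrease $\Psi$ by at least $\Gamma_t$.

*Rounding and emptying.* An episode modifies at most two records per level. Rounding them adds a function bounded by $2/T$, which changes (6) by at most $4/T$. Emptying list $j$ increases $\Psi$ by at most $H/\eta_j$. If list $j$ is emptied $N_j$ times, then $\Psi\ge0$ implies

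$$\sum_t\Gamma_t\le\sum_j\frac{(1+N_j)H}{\eta_j}+4(J+2).\tag{7}$$

*Number of emptyings.* In a stretch of episodes that starts with list $j$ empty and ends with it being emptied, the list acquires at least $m+1$ distinct models. At most two are smoothed models in use at the start of the stretch. Each of the others comes from a separate event within the stretch. Such an event is either a refresh of a smoothed model used by level $j$ or, for $j=J+1$, an episode with $b_t=1$. Hence $N_j$ is at most the number of these events divided by $m-1\ge m/2$.

For $j\le J$, the expected number of events is at most $2\alpha_jT\le2^j\kappa^2U$. For $j=J+1$, it is at most $\kappa T+\kappa U\le2^{J+1}\kappa^2U$. Thus $\mathbb EN_j\le2^{j+1}\kappa^2U/m$ for every $j$.

Take expectations in (7), add $\sum_j\eta_j2^{-j}V$, and substitute (4). The result is at most

$$\sum_{j=0}^{J+1}2\sqrt{HV\big(2^{-j}+2\kappa^2U/m\big)}+4(J+2).$$

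The claim follows from $2\sum_j2^{-j/2}<7$ and $2\sqrt2<3$. ∎

## C Analysis with Bandit Feedback

*Proof of Theorem 5.1.* We omit the subscript $t$ within an episode. The quantities $r^j$, $w^j$, $\Delta^j$, $\mu$ and $e$ do not depend on the current trajectory, so they are fixed under $\mathbb E_t$.

*The chain is monotone.* Since $\delta^j$ is nonincreasing in $j$, we have $r^{j-1}-r^j\ge\delta^{j-1}\ge\rho^{j-1}$ for $1\le j\le J+1$. By (1), coordinatewise,

$$0\le(q^{j,\pi}-r^j)-(q^{j-1,\pi}-r^{j-1})\le2r^{j-1}.$$

The positive part is monotone and $1$-Lipschitz. Hence, for all $j$,

$$0\le\Delta^j(\pi)\le w^j\le2(J+1),\qquad\sum_j\Delta^j(\pi)=q^{P_t,\pi}.\tag{8}$$

By Lemma 3.1, $\sum_t\delta^j_t\le2\big(\kappa T+\sum_{i\ge j}2^{-i}B\big)\le6\cdot2^{-j}B$. Therefore

$$\sum_tw^j_t\le2^{-j}B'\qquad(0\le j\le J+1).\tag{9}$$

Every margin $r^j$ is among those used by $\phi$, so $g^j$ has the form required by Lemma 4.2. Let $\mu^j=\mathbb E_{\tilde p^j}\Delta^j\ge0$. Regrouping (5) by model gives

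$$\sum_{j=0}^{J+1}\mu^j(x,a)=\mu(x,a)+\sum_{j=0}^Je^j(x,a,r^j),\qquad\text{so}\qquad\Big\|\sum_j\mu^j-\mu\Big\|_1\le\|e\|_1.\tag{10}$$

*Bias.* Let $\bar\ell=\mathbb E_t\hat\ell=\ell\mu/(\mu+\gamma)$. Then $0\le\bar\ell\le\ell$ and $\langle\mu,\ell-\bar\ell\rangle\le\gamma LXA=L/T$. Also, $\mathbb E_t\hat g^j(\pi)=\langle\Delta^j(\pi),\bar\ell\rangle$ for all $j$. By (8) and (10),

$$\mathrm{reg}_t\le\frac LT+\|e\|_1+\mathbb E_t\sum_j\big(\mathbb E_{\tilde p^j}\hat g^j-\hat g^j(\pi^\circ)\big).\tag{11}$$

*Second moments.* A trajectory visits $L$ pairs. By Cauchy–Schwarz and (8),

$$g^j(\pi)^2\le Lw^j\sum_{x,a}\frac{\Delta^j(\pi)(x,a)\,\mathbb 1_t(x,a)}{(\mu(x,a)+\gamma)^2}.$$

Since every $\mu^i$ is nonnegative, $\mu^j\le\sum_i\mu^i$. Using (10),

$$\mathbb E_t\mathbb E_{\tilde p^j}(g^j)^2\le Lw^j\sum_{x,a}\frac{\mu^j(x,a)}{\mu(x,a)+\gamma}\le Lw^j\Big(LXA+\frac{\|e\|_1}\gamma\Big).$$

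At the top level, averaging $(\hat g^{J+1})^2$ over $b$ gives $(g^{J+1})^2/\nu$. We have $1/\nu\le1+1/(w^{J+1}Y)$ and $0\le g^{J+1}\le Lw^{J+1}Y$. Hence

$$(g^{J+1})^2/\nu\le(g^{J+1})^2+L^2w^{J+1}Y.$$

Since $\mathbb E_tY\le XA$, every level satisfies

$$\mathbb E_t\mathbb E_{\tilde p^j}(\hat g^j)^2\le w^j\Big(2L^2XA+\frac{L\|e\|_1}\gamma\Big).\tag{12}$$

*Conclusion.* As $\hat g^j\ge0$, the inequality $e^{-z}\le1-z+z^2/2$ gives

$$\mathbb E_{\tilde p^j}\hat g^j\le\mathrm{mix}^j+\frac{\eta_j}2\mathbb E_{\tilde p^j}(\hat g^j)^2.$$

Insert this and (12) into (11). The total coefficient of $\|e\|_1$ is $1+\frac L{2\gamma}\sum_j\eta_jw^j\le R$. Therefore

$$\mathrm{reg}_t\le\frac LT+\mathbb E_t\Gamma_t+L^2XA\sum_j\eta_jw^j_t.$$

By (9), the expected regret of the phase is at most $L+\mathbb E\sum_t\Gamma_t+\sum_j\eta_j2^{-j}V$. Again by (9),

$$\mathbb E\sum_tb_t\le XA\,\mathbb E\sum_tw^{J+1}_t\le\kappa U.$$

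Lemma 4.2 now bounds the regret of the phase by $\widetilde{\mathcal O}\big(L\sqrt H(\sqrt{XAT}+XA\kappa T/\sqrt m)\big)$. Summing over phases with Lemma 3.1 proves the regret bound.

For the memory, $Y\ge1/2$ and $w^{J+1}\ge2\kappa$ imply $\nu\ge\kappa$. The numbers $R$ and $1/\gamma$ are polynomial in $LXAT$, so each coefficient again takes $\mathcal O(\iota)$ bits. The bound follows from $|I|\le LXA(J+2)^2$. ∎

## D Analysis of the Lower Bounds

### D.1 Known Result

Write $\chi_s(u)=(-1)^{\langle s,u\rangle}$ for $s,u\in\mathbb F_2^n$.

**Theorem D.1** ([P1]; [P2], Theorem 3.1). *There are constants $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\epsilon\le1$. Let $s\in\mathbb F_2^n$ be uniform. Given $s$, draw independent samples $(u,z)$, where $u$ is uniform and $z\in\{\pm1\}$ equals $\chi_s(u)$ with probability $(1+\epsilon)/2$. Any one-pass algorithm with at most $c_0n^2/\epsilon^2$ bits of memory and at most $2^{c_0n}$ samples outputs $s$ with probability less than $1/4$.*

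Algorithms here are branching programs, so only the state kept between samples counts as memory. Randomized algorithms are covered by fixing their coins.

### D.2 Main Results

*Proof of Theorem 6.1.* It suffices to treat $X=A=2$, since additional actions can be duplicates. Let $n=\lfloor L/2\rfloor$. Label the states of each inner layer by $\pm1$, the initial state by $+1$, and the actions by $0$ and $1$.

In the model $P^u$, action $a$ in layer $k<n$ multiplies the state by $(-1)^{au_{k+1}}$. From layer $n$ on, the sign is preserved until termination. For $y\in\{\pm1\}$, the loss $\ell^y$ is zero before layer $n$. In layers $n,\dots,L-1$, it is the indicator that the state differs from $y$. The policy $\pi^s$, which plays $s_{k+1}$ in each layer $k<n$, reaches the sign $\chi_s(u)$.

*The adversary.* Let $W$ be odd with $KW\le T$, and set

$$\epsilon=\min\Big\{1,\ \frac{\sqrt{c_0}\,n}{\sqrt{\min\{M,\,K(n+1)\}}}\Big\}=\Omega(\xi).$$

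Draw $s$ and samples $(u_i,z_i)_{i\le K}$ as in Theorem D.1. For each $i$, draw $y_i\in\{\pm1\}^W$ uniformly among the vectors with majority $z_i$. Block $i$ consists of $W$ episodes with model $P^{u_i}$ and losses $\ell^{y_{i,1}},\dots,\ell^{y_{i,W}}$. After the last block, the model stays fixed and the losses vanish. For small enough $c$, we have $K\le2^{c_0n}$.

*One episode.* Fix episode $h$ of block $i$, and drop the index $i$. Let $\omega$ be the learner's memory at the start of the block, and let $\sigma$ be the sign it reaches in layer $n$. Its expected regret against $\pi^s$ in this episode is

$$\frac{L-n}2\,\mathbb E\big[y_h(\chi_s(u)-\sigma)\big].\tag{13}$$

Given $(s,\omega,u)$, the vector $y$ has density $1+\epsilon\chi_s(u)\mathrm{Maj}(y)$ with respect to the uniform distribution. The learner reaches layer $n$ before it observes anything that depends on $y_h$. Hence

$$\mathbb E[\sigma\mid s,\omega,u,y]=f(\omega,u,y_1,\dots,y_{h-1})$$

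for some function $f$ with values in $[-1,1]$.

Let $\mathcal E$ be the event that the coordinates of $y$ other than $y_h$ sum to zero. Under the uniform distribution, the mean of $y_h\mathrm{Maj}(y)$ given those coordinates is the indicator of $\mathcal E$. The probability of $\mathcal E$ is

$$\beta=2^{1-W}\binom{W-1}{(W-1)/2}\ge\frac1{\sqrt{2W}}.$$

Let $F_\omega(u)\in[-1,1]$ be the uniform average of $f$ conditional on $\mathcal E$. Since $y_hf$ has uniform mean zero, and $u$ is independent of $(s,\omega)$,

$$\mathbb E[y_h\chi_s(u)]=\epsilon\beta,\qquad \mathbb E[y_h\sigma]=\epsilon\beta\,\mathbb E[\chi_s(u)F_\omega(u)]=\epsilon\beta\,\mathbb E\,\widehat F_\omega(s),\tag{14}$$

where $\widehat F_\omega$ is the Fourier transform of $F_\omega$.

*The learner cannot predict the parity.* Suppose that $\mathbb E\widehat F_\omega(s)\ge1/2$. Consider the algorithm that reads the first $i-1$ samples and simulates the corresponding blocks to obtain $\omega$. It then outputs each $s'$ with probability at least $\widehat F_\omega(s')^2$, which is possible by Parseval's identity. By Jensen's inequality, it outputs $s$ with probability at least $1/4$.

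This algorithm needs only $M$ bits between samples. Alternatively, it can store the samples in $K(n+1)$ bits and simulate at the end. By the choice of $\epsilon$, the cheaper implementation contradicts Theorem D.1. Hence $\mathbb E\widehat F_\omega(s)<1/2$.

*Conclusion.* By (13) and (14), each of the $KW$ episodes contributes expected regret at least $L\epsilon\beta/8$. The total is at least $L\epsilon K\sqrt W/12$, and some fixed choice of $s$ and of the sequence attains this value. For (a), take $W=1$. All but the first $K-1$ episodes then use the model $P^{u_K}$. For (b), let $W$ be the largest odd integer at most $T/K$, so that $W\ge T/(3K)$. ∎

*Proof of Corollary 6.2.* For the upper bound, apply Theorem 4.1 or 5.1 with $m=\Theta(M/(L\iota^4))$. For the lower bound, apply Theorem 6.1(b) with $K=\lceil\Lambda^2/T\rceil$. The resulting sequence has index at most $\sqrt{T(K-1)}\le\Lambda$. Since $K\ge L$ and $M\ge L^2$, we have $\xi\ge\frac12\big(L/\sqrt M+\sqrt{L/K}\big)$. The regret is therefore $\Omega\big(L^2\Lambda/\sqrt M+L^{3/2}\sqrt T\big)$. This bound also applies under bandit feedback, which reveals less. ∎
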